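# Injectivity of a Convolutional ReLU Layer Is Undecidable on Open Sets of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional layer is specified by small filters and acts on images of any size, so one would like to read its injectivity off the filters. Puthawala et al. gave a sufficient condition of this kind. We prove that no effective necessary and sufficient condition exists, and that the obstruction survives perturbation of every weight.

Consider a single ReLU layer with $3\times3$ filters, a fixed large number of input channels, and large constant expansivity. From any program we construct an open ball of weights. If the program accepts, every layer in the ball is non-injective on large images. If it rejects, every layer is injective with an inverse Lipschitz constant independent of the image size. If it runs forever, every layer is injective but exponentially unstable. As a consequence, the probability that a Gaussian layer is injective at all image sizes is an uncomputable number.

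On the positive side, the stability constant of any layer converges at rate $1/N$ in the image size $N$, which gives a finite certificate for every stable layer. For one-dimensional zero-padded signals, a margin on the weights makes injectivity decidable.

## 1 Introduction

Inference with generative models and the solution of inverse problems with learned priors both require inverting a network on its range. For a fully connected ReLU layer, the conditions under which this is possible are well understood. Puthawala, Kothari, Lassas, Dokmanić and de Hoop [1] showed that $x\mapsto\operatorname{ReLU}(Wx)$ is injective exactly when, at every input, the active rows of $W$ span the input space.

Most networks used in imaging are convolutional. Their weight matrices grow with the image while their filters stay fixed, so a useful criterion should involve only the filters. Theorem 4 of [1] is such a criterion: if the translated filters that fit in some patch define an injective layer on that patch, then the layer is injective on all larger images. This condition is only sufficient. We ask whether any test on the filters can be both necessary and sufficient.

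### 1.1 Our Results

**Positive results.** The stability constants of a layer at any two resolutions beyond $R$ differ by $O(1/R)$. A layer is therefore uniformly stable if and only if it passes an explicit test at some finite resolution (Theorem 1). For one-dimensional zero-padded signals, injectivity is decidable whenever the answer is unaffected by perturbations of a given size (Theorem 2).

**Negative results.** Our main result, Theorem 3, encodes an arbitrary computation in an open set of two-dimensional layers of one fixed architecture. It holds for both zero padding and periodic boundary conditions. It implies that injectivity and stability are undecidable even when the weights come with a margin within which the answer is constant. In particular, no system of finite certificates, patchwise or otherwise, covers all injective layers. It also implies that the probabilities of injectivity and of stability under iid Gaussian weights are uncomputable (Theorem 4).

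### 1.2 Why Open Sets of Weights?

Undecidability proofs for continuous systems usually rely on exact cancellations. They say nothing about weights that are random or rounded, and in several settings noise is known to restore computability [2, 3].

There are two reasons to expect the same here. First, after a perturbation every active neuron reads every coordinate of its window, so redundant neurons tend to destroy a planted collision. Second, by Theorem 1 a hard family must contain injective layers whose singular values are far smaller than the perturbation, and these must be kept from vanishing. Our construction overcomes both difficulties.

### 1.3 Related Work

Closest to our work is [1], whose injectivity criterion refines that of Bruna, Szlam and LeCun [4]. Freeman and Haider [5] determined the inverse Lipschitz constant of a layer up to a factor of two. For an explicitly given weight matrix, injectivity is coNP-complete [6], and in particular decidable. For dense Gaussian layers, the injectivity threshold predicted in [7] was established by Xie [8].

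Kari [9] proved that injectivity of two-dimensional cellular automata is undecidable. We borrow his idea of letting a tiling select linear equations along paths, together with the classical encoding of Turing machines by local rules. His theorem does not transfer directly: a ReLU layer has convex fibers, and it must be injective on a continuum of inputs that encode no symbols.

Our results on stability parallel the undecidability of the spectral gap [10]. That theorem has been extended to positive-measure sets within a specially constructed one-parameter family [11]. Our sets are open in the space of all weights.

Theorem 1 is a finite-size criterion in the spirit of Knabe [12]. Its proof adapts the standard localization argument for band operators; see [13].

### 1.4 Notation

An image at resolution $N$ is a map $x:\Omega_N\to\mathbb R^c$, where $\Omega_N=\{1,\dots,N\}^2$. We extend it to $\mathbb Z^2$ by zero or periodically. One of these two conventions is fixed throughout. The *window* centered at $p$ is $X_p=(x(p+u))_{|u|_\infty\le r}$.

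A *kernel* $W$ is a matrix with $k$ rows $w_j$, called filters, and blocks $W_u\in\mathbb R^{k\times c}$. It defines the convolution matrix
$$(W_Nx)(p)=WX_p=\sum_uW_u\,x(p+u),\qquad p\in\Omega_N .$$
Its expansivity is $k/c$.

An *$\varepsilon$-perturbation* of $W_N$ replaces each filter, at each position, by a vector within distance $\varepsilon$ of it. The replacements may vary with the position. In particular, this covers all kernels in the open set $\mathcal B(W,\varepsilon)=\{W':|w_j'-w_j|<\varepsilon\text{ for all }j\}$.

Vector norms are Euclidean and matrix norms are operator norms. We write $e_1,e_2$ for the unit steps east and north.

## 2 Stability Across Resolutions

### 2.1 The Stability Constant

A row $a$ of a matrix $A$ is *active* at $x$ if $\langle a,x\rangle\ge0$. Let $A_x$ be $A$ with its inactive rows set to zero.

**Definition 1 (Injective and Stable Kernels).** Put
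$$s(A)=\min_x\min_{\|v\|=1}\|A_xv\|,\qquad s_N(W)=s(W_N).$$
A kernel is *injective* if $s_N(W)>0$ for all $N$. It is *stable* if $\inf_Ns_N(W)>0$.

The terminology is justified by the following form of the results of [1, 5].

**Lemma 1 (Inverse Lipschitz Constant).** *For any bias $b\ge0$, the map $F(x)=\operatorname{ReLU}(Ax+b)$ is injective if and only if $s(A)>0$. Moreover,*
$$\tfrac12s(A)\le\inf_{x\ne x'}\frac{\|F(x)-F(x')\|}{\|x-x'\|}\le s(A).$$

Everything below therefore applies to arbitrary nonnegative biases.

### 2.2 A Sharp Criterion for Stability

**Theorem 1 (Finite-Size Criterion).** *For $R>4r$ let*
$$\Delta_R=\frac{\sqrt2\,\pi r}{R-4r+1}\sum_u\|W_u\|.$$
*Then $|s_N(W)-s_{N'}(W)|\le\Delta_R$ for all $N,N'\ge R$. Consequently, $W$ is stable if and only if there is an $R>4r$ such that*
$$s_1(W),\dots,s_{R-1}(W)>0\quad\text{and}\quad s_R(W)>\Delta_R.\tag{1}$$

For rational $W$ and a given $R$, condition (1) is decidable. The rate $1/R$ is sharp, as the two filters $\pm(x(p+e_1)-x(p))$ with zero padding show.

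### 2.3 One-Dimensional Signals

The definitions above apply equally to signals on $\{1,\dots,N\}$.

**Theorem 2 (A Margin Suffices in One Dimension).** *Consider one-dimensional signals with zero padding. From rational $W$ and $\varepsilon>0$ one can compute $N_0$ with the following property. If $W$ is not injective, then $s(A)=0$ for some $N\le N_0$ and some $\varepsilon$-perturbation $A$ of $W_N$.*

The conclusion is a first-order statement about the reals, so Tarski's algorithm decides it. One can thus distinguish non-injective kernels from those whose $\varepsilon$-perturbations are all injective. We next show that this is impossible for images.

## 3 Undecidability for Two-Dimensional Layers

From now on $r=1$, so the filters are $3\times3$.

### 3.1 Computation in an Open Set of Layers

Let $M$ be a deterministic one-tape Turing machine. On the unary input $n\ge1$ it accepts, rejects, or runs forever. Let $T=T(n)\in\{1,2,\dots,\infty\}$ be its running time.

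**Theorem 3 (Robust Simulation).** *There are $c_0$ and $K$, depending only on $M$, with the following property. For all $c\ge c_0$ and $k\ge Kc$ there are constants $C,\varepsilon_0>0$ and a computable sequence of rational kernels $W^{(n)}\in\mathbb R^{k\times9c}$ such that, with $\varepsilon_n=\varepsilon_0n^{-32}$, every $\varepsilon_n$-perturbation $A$ of $W^{(n)}_N$ satisfies:*

1. *$s(A)\le C\,2^{-\min(N,T)}$;*
2. *$s(A)\ge(2n)^{-C\min(N,T)}$, unless $M$ accepts $n$ within $N$ steps;*
3. *$s(A)=0$, if $M$ accepts $n$ and $N\ge C(T+n)$.*

Thus all kernels in the ball $\mathcal B_n=\mathcal B(W^{(n)},\varepsilon_n)$ behave alike.

| On input $n$, the machine | Every kernel in $\mathcal B_n$ is |
|---|---|
| accepts | non-injective at all large resolutions |
| rejects | stable |
| runs forever | injective, with $s_N=e^{-\Theta(N)}$ |

We now fix $M$ to be a machine that simulates the $n$th program, accepts if that program outputs $0$, and rejects if it halts with any other output. Then $c_0$ and $K$ are absolute constants.

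**Corollary 1 (Undecidability with a Margin).** *Fix $c\ge c_0$ and $k\ge Kc$.*

*(a) For rational kernels, injectivity is $\Pi^0_1$-complete and stability is $\Sigma^0_1$-complete. Both remain undecidable when the input includes an $\varepsilon>0$ and the promise that $\varepsilon$-perturbations do not change the answer.*

*(b) Even under this promise, no computable function of $(W,\varepsilon)$ bounds the first resolution at which a non-injective kernel fails. The same holds for $\sup_N1/s_N(W)$ over stable kernels.*

By part (a), the injective kernels cannot be enumerated. Any sufficient condition that is verified by a finite computation, including Theorem 4 of [1], therefore misses some kernels that are injective with a margin.

*Remark 1.* The flat part of the ReLU is responsible. With a leaky ReLU and periodic boundary conditions, stability is equivalent to the symbol $\sum_uW_uz^u$ having full column rank on the unit torus. This is decidable.

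### 3.2 Gaussian Weights

At any fixed resolution, the probability that a Gaussian layer is injective can be computed to arbitrary precision. This fails when all resolutions are considered together.

**Theorem 4 (Injectivity for Gaussian Kernels).** *Fix $c\ge c_0$ and $k\ge Kc$, and let $W$ have iid standard normal entries. Then*
$$0<\mathbb P\{W\text{ is stable}\}<\mathbb P\{W\text{ is injective}\}<1 .$$
*Neither probability is a computable real number. The digits of either one suffice to solve the halting problem.*

### 3.3 Idea of the Construction

The image $x$ decides which neurons are active, and each active neuron imposes one linear equation on a candidate collision direction $v$.

Most filters are *guards*. If a window of $x$ violates a local rule, enough guards become active to force $v=0$ on that window. This is a full-rank condition, so it survives perturbation. The rules allow $x$ to draw a computation of $M$ on a comb-shaped tree. Guards cover the complement of the comb, but no active guard sees the comb itself. The comb is then isolated exactly, whatever the perturbation.

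Each pixel of the comb other than the root carries $c$ equations. A finite comb thus has fewer equations than unknowns, which gives a collision. The rules allow the comb to close up only if $M$ accepts. Otherwise some branch meets a violated rule or a mixture of symbols, and either event supplies extra equations.

The equations for a pixel use the window having that pixel as its top right corner. They therefore involve only its ancestors in the tree, even after perturbation. This limits how fast $v$ can decay along a branch, and the extra equations force $v$ to vanish all the way back to the root.

## 4 Conclusion

Stability of a convolutional ReLU layer always has a finite certificate, but the size of that certificate has no computable bound. Injectivity has no complete system of finite certificates. Both facts hold on open sets of weights for a single layer of fixed architecture, so genericity assumptions do not remove them.

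We have not optimized $c_0$ or $K$, and our balls have small Gaussian measure. The results therefore do not show that a typical trained layer is hard to certify. We also leave open whether Theorem 3 has an analogue for a single input channel or for $2\times2$ filters.

## Appendix A: Proofs from Section 2

### A.1 Proof of Lemma 1

If $\alpha+\alpha'\ge0$, then $|\operatorname{ReLU}(\alpha)-\operatorname{ReLU}(\alpha')|\ge|\alpha-\alpha'|/2$. Apply this to the rows active at $z=(x+x')/2$. Since $b\ge0$, we get $\|F(x)-F(x')\|\ge\frac12\|A_z(x-x')\|$.

Conversely, let $x,v$ attain $s(A)$. Scale $x$ up until its inactive rows remain negative after adding $b$. Then $\|F(x+\tau v)-F(x)\|\le\tau s(A)$ for small $\tau>0$. If $s(A)=0$, this is a collision. ∎

### A.2 Proof of Theorem 1

Let $\ell=R-4r$. Let $\phi(i,j)$ be proportional to $\sin\frac{\pi i}{\ell+1}\sin\frac{\pi j}{\ell+1}$ on $\{1,\dots,\ell\}^2$ and zero elsewhere, with $\|\phi\|=1$. Its inner product with any horizontal, vertical or diagonal unit shift is at least $\cos^2\frac\pi{\ell+1}$. Hence
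$$\|\phi(\cdot+u)-\phi\|\le\frac{\sqrt2\,\pi r}{\ell+1}\qquad\text{for }|u|_\infty\le r .$$

Let $A=W_N$, and let $x,v$ attain $s_N(W)$. Let $\phi_q$ run over the translates of $\phi$, taken on the torus in the periodic case. Then $\sum_q\|\phi_qv\|^2=1$. At position $p$, the vector $A_x(\phi_qv)-\phi_qA_xv$ consists of the active coordinates of
$$\sum_u\big(\phi_q(p+u)-\phi_q(p)\big)W_u\,v(p+u).$$
Minkowski's inequality gives $(\sum_q\|A_x(\phi_qv)\|^2)^{1/2}\le s_N(W)+\Delta_R$. So some $v'=\phi_qv\ne0$ satisfies $\|A_xv'\|\le(s_N(W)+\Delta_R)\|v'\|$.

All windows meeting the support of $v'$ lie in an $R\times R$ box. Since $R\le N,N'$, we can copy $x$ and $v'$ on this box to resolution $N'$, placing the box so that it overlaps the padding, if any, in the same way. Thus $s_{N'}(W)\le s_N(W)+\Delta_R$. The reverse inequality follows by symmetry. The criterion follows because $\Delta_R\to0$. ∎

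### A.3 Proof of Theorem 2

Let $\ell=2r+1$. Choose a rational $\zeta\in(0,1/2)$ with $3\zeta\max_j|w_j|\le\varepsilon$. Suppose that $s_N(W)=0$. Then there are $x$ and $v\ne0$ whose windows satisfy, for all $p$ and $j$,
$$\langle w_j,X_p\rangle<0\quad\text{or}\quad\langle w_j,V_p\rangle=0.\tag{2}$$

Divide the positions into consecutive groups of $4\ell$, with a remainder at the end. Fix a finite partition of the unit sphere into sets of diameter at most $\zeta$. The *type* of a group records the following, for both $x$ and $v$:

- which windows vanish;
- which set of the partition contains the direction of each nonzero window;
- the index of a window of least norm among the middle $2\ell$.

The number $\Theta$ of types is computable.

Two groups of the same type can be merged, deleting everything between them. We describe this for $x$. Let $Y,Y'$ be the two recorded windows of least norm. Rescale the later part of the signal by a positive factor so that $|Y-Y'|\le\zeta|Y|$ and $|Y|=|Y'|$. Among the middle $2\ell$ indices, at least $\ell$ lie on one side of the recorded index.

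If that side is the left, concatenate the entries before $Y$, then $Y'$, then the entries after $Y'$. If it is the right, use $Y$ as the middle piece. Only $\ell-1$ windows change, all on that side, and each changes by at most $\zeta$ times its own norm.

Merge $v$ in the same way. Every window of the merged group then has direction within $3\zeta$ of the corresponding window of the first group, and zero windows stay zero.

Keep the remainder, and keep a group containing a nonzero entry of $v$ if there is one. On each side of that group, move from left to right, merging the current group with the last group of its type on that side and then passing to the next group. Each window is altered at most once. The resulting signals have length at most $N_0=4\ell(2\Theta+2)$, and the new $v$ is nonzero.

Finally, at each position move each filter by at most $3\zeta|w_j|$, along the new window of $x$ or of $v$, to restore whichever alternative in (2) held. ∎

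## Appendix B: Proof of Theorem 3

Throughout, $C$ denotes constants that depend only on $M$, $c$ and $k$. We use the parameters
$$t=t_0/n^2,\qquad\eta=t^2,\qquad\delta=t^3,\qquad\varepsilon=t^{16},$$
where $t_0>0$ is a rational number that is sufficiently small in terms of these constants. The *backward window* of a pixel $p$ is $B(p)=p-\{0,1,2\}^2$.

### B.1 Labels and Rules

We take $M$ to work on cells $0,1,2,\dots$ and never to move left of cell $0$. A cell holds a tape symbol, a tape symbol together with the head and its state, or a special symbol $\checkmark$. The initial row is $\vdash1^n\square\square\cdots$, where $\vdash$ holds the head and $\square$ is the blank. The symbol $\#$ marks the ends of a finite row.

For three consecutive entries, define the update $\Phi(\alpha,\alpha',\alpha'')$ by the first case that applies:

- It is undefined if $\alpha'$ holds a rejecting head or a head about to step onto $\#$.
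- It is $\checkmark$ if one of the three entries is $\checkmark$ or holds an accepting head.
- It is the usual next content of the middle cell, with $\#$ read as a blank. On triples with several heads it is arbitrary.

**Labels.** There are three kinds.

- *Base labels* are the triples occurring in the words $\#\vdash1^i\square^j\#$ with $i,j\ge1$. The one with middle entry $\vdash$ is the *root*.
- *Links* are three labels $h_1,h_2,h_3$.
- *Tooth labels* form a separate copy of all triples whose middle entry is not $\#$.

Base labels and links are called *spine labels*. Put $\pi_a=e_1$ for spine labels and $\pi_a=e_2$ for tooth labels.

A label may demand children, each with a set of allowed *successors*.

- A base label whose right entry is not $\#$ demands an eastern child, with successor $h_1$.
- Each link demands an eastern child. The successor of $h_1$ is $h_2$, that of $h_2$ is $h_3$, and those of $h_3$ are the base labels other than the root.
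- A base or tooth label $a$ whose middle entry is not $\checkmark$ demands a northern child. Its successors are the tooth labels with middle entry $\Phi(a)$ and with $\#$ in the same places as $a$. There are none if $\Phi(a)$ is undefined.

**Channels.** We use a carrier $\gamma$, a wall indicator $\omega$, a message $m$, a counter $y$, and one channel $\lambda_a$ for each label. Their number is $c_0$. Further channels appear in no rule. Let $\Lambda$, $\Lambda_{\rm spine}$ and $\Lambda_{\rm tooth}$ be the sums of $\lambda_a$ over all labels, spine labels and tooth labels. Fix distinct rational codes $[\alpha,\alpha']\in[0,1]$ for pairs of entries.

**Rules.** The phrase "$a$ at $p$ requires $f=0$" abbreviates the two inequalities $\pm f\le2(1-\lambda_a(p))$.

- **(R1)** $\gamma(p)=1$, $\lambda_a(p)\ge0$ and $y(p)\le1$.
- **(R2)** If $a$ demands a child in direction $d$, then $\lambda_a(p)\le\sum_{a'}\lambda_{a'}(p+d)$, summed over the successors in that direction.
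- **(R3)** For $j=1,2$, we have $\Lambda_{\rm tooth}(p)+\Lambda(p-je_1)\le1$ and $\Lambda_{\rm spine}(p)+\Lambda(p-je_2)\le1$. Also $\lambda_{\rm root}(p)+\Lambda(q)\le1$ for $q\in B(p)\setminus\{p\}$.
- **(R4)** A base or tooth label $(\alpha,\alpha',\alpha'')$ at $p$ requires $m(p-2e_1)=[\alpha,\alpha']$ and $m(p+2e_1)=[\alpha',\alpha'']$.
- **(R5)** The root at $p$ requires $y(p+2e_1)=0$. A base label with middle entry $1$ at $p$ requires $y(p)=y(p-2e_1)$ and $y(p+2e_1)=y(p)+1/n$. If its right entry is $\square$, it also requires $y(p+2e_1)=1$.

Each individual inequality involves pixels that fit in one $3\times3$ window. A window is subject to all these inequalities whose pixels it contains, and to two more concerning its center $p$:

- **(R6)** $\Lambda(p)+\sum_{|u|_\infty\le1}\omega(p+u)\ge1$.
- **(R7)** $\omega(p)\le0$.

Let $\gamma_0$ be the carrier at the center of a window $X$. Multiply all constant terms by $\gamma_0$, split equalities into two inequalities, and discard the vacuous rule $\gamma_0=\gamma_0$. The rules of a window then take the form $f(X)\le0$ for linear forms $f$. The number of these forms and the size of their coefficients are bounded in terms of $M$. Each has a coefficient of modulus at least one on a coordinate other than $\gamma_0$.

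### B.2 The Filters

Let $f$ be a linear form on $\mathbb R^d$ with bounded coefficients, whose coefficient at some index $i_0$ has modulus at least one. Its *bundle* consists of the $d$ forms $f(X)$ and $f(X)+\delta X_i$ for $i\ne i_0$. Their matrix has an inverse of norm at most $C/\delta$. This remains true after an $\varepsilon$-perturbation.

The kernel $W^{(n)}$ contains three families of filters.

**Size guards.** Put $d=9c$ and $g_i=(-1)^i(1,i,\dots,i^{d-1})$ for $1\le i\le3d-1$. Any $d$ of these vectors are independent. By Gale's lemma [14], every open half-space bounded by a hyperplane through the origin contains at least $d$ of them.

The size guards are the forms $\beta\langle g_i,X\rangle-\gamma_0$. We fix a rational $\beta>0$ so small that they are at most $-1/2$ when $X\in[0,1]^d$ and $\gamma_0=1$. We also require any $d$ of them to be independent, which excludes finitely many $\beta$.

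**Rule guards.** For each rule $f(X)\le0$ we include the bundle of $f-\eta\gamma_0$.

**Label filters.** Give the non-root labels distinct numbers $\mu_a=\delta,2\delta,3\delta,\dots$. Let $G_a$ be the $c\times c$ matrix of the bundle of the form $\lambda_a-t\gamma$ on $\mathbb R^c$. For each non-root label $a$, we include the $c$ filters that act on the window $B(p)$ as
$$G_a\big(x(p)-\mu_a\,x(p-\pi_a)\big).\tag{3}$$
Each is within $C\delta$ of the form $\lambda_a(p)-t\gamma(p)$.

The total number of filters is at most $Kc$, with $K$ depending only on $M$. We reach $k$ filters by adding copies of $-\gamma_0$.

For the rest of this appendix, $A$ is an arbitrary $\varepsilon$-perturbation of $W_N^{(n)}$.

### B.3 Comb Images: Proof of Parts 1 and 3

A *comb* is a horizontal segment of pixels starting at $(0,0)$, together with vertical segments rising from its pixels $(4i,0)$. The *depth* of $(i,j)$ is $i+j$. The backward window of a comb pixel contains no other comb pixels except ancestors at most four generations back.

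A run of $\Phi$ labels a comb. The pixel $(4i,j)$ receives the triple around cell $i$ in row $j$, as a base label if $j=0$ and as a tooth label otherwise. The remaining pixels of the horizontal segment receive links.

Define the corresponding image $x$ as follows. Put $\gamma\equiv1$, and let $\lambda_a$ indicate the label $a$. Give $m$ and $y$ the values required by (R4) and (R5). Put $\omega=1$ at the pixels whose $\ell^\infty$-distance from the comb is at least two. All other entries are zero.

Rules (R1), (R3), (R4) and (R5) hold by construction. Rule (R7) holds in every window that meets the comb. For (R6), each pixel $(i,j)$ off the comb has a neighbor with $\omega=1$:

- If $j<0$, take $(i,j-1)$.
- If $j=0$, step horizontally away from the comb.
- If $j>0$ and $4\mid i$, take $(i,j+1)$.
- If $j>0$ and $4\nmid i$, take $(i',j+1)$ with $|i'-i|\le1$ and $i'\equiv2\pmod4$.

We place the comb in $\Omega_N$ at distance at least three from the edges. Since $C(\delta+\varepsilon)<\eta<t$, the active rows in windows that meet the comb are exactly:

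- the $c$ filters (3) for each non-root pixel $p$ of the comb and its label $a$;
- the guards of any violated instances of (R2).

*Proof of part 3.* Suppose that $M$ accepts. Run $\Phi$ on $T+n+2$ cells. The symbol $\checkmark$ appears in row $T+1$ and then spreads to every cell. End each tooth at its first $\checkmark$. The resulting comb $\mathcal T$ has diameter at most $C(T+n)$ and satisfies (R2).

Only $c(|\mathcal T|-1)$ active rows see $\mathcal T$, while the images supported on $\mathcal T$ form a space of dimension $c|\mathcal T|$. Hence $A_x$ has a nontrivial null space. ∎

*Proof of part 1.* We may assume that $L=\min(T,N-7)\ge1$. Take the run on the infinite tape and keep the pixels of depth at most $L$. Rule (R2) can fail only at pixels of depth $L$.

Let $v$ vanish off the comb and be a unit vector at the root. In order of increasing depth, solve for $v(p)$ so that the perturbed filters (3) vanish on $v$. Then $|v(p)|$ is at most $C\delta$ times the largest norm of $v$ among the last four ancestors of $p$. By induction, $|v(p)|\le4^{-\operatorname{depth}(p)}$.

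The vector $A_xv$ is supported on at most $9(L+1)$ windows. Their comb pixels have depth at least $L-4$. Hence $\|A_xv\|\le C(L+1)4^{-L}\le C2^{-L}$, while $\|v\|\ge1$. ∎

### B.4 Arbitrary Images: Proof of Part 2

Fix arbitrary images $x$ and $v$. Put $\rho(p)=|(A_xv)(p)|$, extended to $\mathbb Z^2$ in the same way as the images. Let $\rho^*(p)$ be the maximum of $\rho$ within $\ell^\infty$-distance three of $p$. In the periodic case all constructions below take place in $\mathbb Z^2$.

Call a window *clean* if, at $x$, fewer than $9c$ of its size guards are active and none of its rule bundles is entirely active.

**Lemma 2 (Windows).**

*(a) If the window at $p$ is not clean, then the window $V_p$ of $v$ satisfies $|V_p|\le C\rho(p)/\delta$.*

*(b) In a clean window $X$, all carriers are positive and $|X|\le C\gamma(q)$ for each of its pixels $q$. The normalized image $\bar x(q)=x(q)/\gamma(q)$ satisfies every rule of the window up to an error $C\eta$.*

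*Proof.* Part (a) follows by inverting $9c$ active size guards or an active bundle.

For (b), Gale's lemma and compactness give $\sigma>0$ such that, for every $X$, at least $9c$ indices satisfy $\langle g_i,X\rangle\ge\sigma|X|$. One of the corresponding guards is inactive, so $(\beta\sigma-\varepsilon)|X|<\gamma_0$.

Each rule bundle also has an inactive member. Hence
$$f(X)<\eta\gamma_0+(\delta+\varepsilon)|X|\le2\eta\gamma_0$$
for every rule $f$. By (R1), every carrier in the window lies between $(1-2\eta)\gamma_0$ and $(1+2\eta)\gamma_0$. The remaining claims follow. ∎

Call a pixel *dead* if it lies in a window that is not clean or belongs to the zero padding. Call it *alive* otherwise. By Lemma 2(a),
$$|v(q)|\le C\delta^{-1}\max_{|u|_\infty\le1}\rho(q+u)\qquad\text{if }q\text{ is dead}.\tag{4}$$

A clean window contains no padding. An alive pixel therefore lies in nine windows, all of them clean. Rules (R6) and (R7) give
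$$\bar\Lambda(p)\ge1-C\eta\qquad\text{if }p\text{ is alive}.\tag{5}$$

For a pixel $p$ in a clean window, say that the label $a$ is *present* if $\bar\lambda_a(p)\ge2t$. If $B(p)$ is clean and a non-root label $a$ is present at $p$, then all the filters (3) are active. Inverting $G_a$ gives
$$|v(p)-\mu_av(p-\pi_a)|\le C\delta^{-1}\Big(\rho^*(p)+\varepsilon\sum_{q\in B(p)}|v(q)|\Big).\tag{6}$$

By (5), some label is present at every alive pixel. Call a pixel *good* if it is alive and exactly one label $a$ is present. In that case $\bar\lambda_a(p)\ge1-Ct$. By (R2), the successors at each demanded child have total normalized weight at least $1-Ct$. In particular, a successor exists and is present there.

From a good pixel $o$ carrying the root label, grow a tree by repeatedly adding the children demanded by good pixels. This tree is a translate of a comb.

**Lemma 3 (The Tree Breaks).** *Suppose that $M$ does not accept $n$ within $N$ steps. Then the tree of every good root contains a pixel that is not good, at depth at most $D_0=8\min(N,T)$.*

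*Proof.* Put $D=\min(4N,8T)$ and suppose that all tree pixels of depth at most $D$ are good. The label of each child is then a successor of the label of its parent. By (R4), tree pixels $o+(4i,j)$ and $o+(4i+4,j)$ within this depth read the same message up to an error $Ct$. Their triples therefore overlap correctly.

By (R5), the counter two steps east of the $i$th base label with middle entry $1$ equals $i/n$ up to an error $Cit$. Since $t=t_0/n^2$, the bound $y\le1$ excludes $i=n+1$. The last requirement of (R5) excludes a blank after fewer than $n$ ones. So the base labels spell an initial segment of the correct initial row. Let $J$ be the length of that row, with $J=\infty$ if it does not end within depth $D$.

We claim that if $i<J$ and $4(i+j)\le D$, then $o+(4i,j)$ is in the tree, and its middle entry is the content of cell $i$ at time $j$. This follows by induction on $j$. Correct middle entries in one row give correct triples, and successors apply $\Phi$ to these triples. The head cannot step onto $\#$, because a good pixel has a successor for every child it demands. The symbol $\checkmark$ does not occur, because $j\le N$.

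If $D=8T$, then $T\le N$, so $M$ rejects. It does so in a cell $i\le T$. The label at $o+(4i,T)$ then has no northern successor, a contradiction.

If $D=4N$, then $o+Ne_2$ is good and carries a tooth label. But under zero padding this pixel is dead, and in the periodic case it carries the root label. This is again a contradiction. ∎

**Lemma 4 (Control of a Root).** *Let $o=p_0,p_1,\dots,p_D$ be a branch of the tree in which only $p_D$ is not good. Put $E=\max_j\rho^*(p_j)$. Then*
$$|v(o)|\le C(8/\delta)^{D+1}E.$$

*Proof.* For $j\ge1$, the window $B(p_j)$ contains the alive pixel $p_{j-1}$, so it is clean. The successors at $p_j$ have total weight at least $1-Ct$.

By (R3) and (5), the following pixels are dead:

- the two pixels below each spine pixel of the branch;
- the two pixels west of each tooth pixel of the branch;
- the pixels of $B(o)\setminus\{o\}$.

The branch runs east and then north. Hence every pixel of $B(p_j)$ is dead or is one of $p_j,p_{j-1},\dots,p_{j-4}$.

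Write $\nu_j=|v(p_j)|$, with $\nu_j=0$ for $j<0$. Apply (6) to a successor present at $p_j$, and use (4) for the dead pixels. For $1\le j\le D$ this gives
$$\delta\nu_{j-1}\le2\nu_j+C\varepsilon\delta^{-1}\sum_{i=1}^4\nu_{j-i}+C\delta^{-1}E.\tag{7}$$

We claim that for $j=D$ the term $2\nu_j$ can be omitted. If $p_D$ is dead, this follows from (4).

Otherwise a second label $a'$ is present at $p_D$, besides a successor $a$. It is not the root, because (R3) and (5) at $p_{D-1}$ give $\bar\lambda_{\rm root}(p_D)\le C\eta<2t$. So (6) holds for both labels, and bounds
$$\big|\mu_av(p_{D-1})-\mu_{a'}v(p_D-\pi_{a'})\big|$$
by twice its right-hand side. If $\pi_{a'}=\pi_a$, the displayed quantity is at least $\delta\nu_{D-1}$, since $|\mu_a-\mu_{a'}|\ge\delta$. If $\pi_{a'}\ne\pi_a$, then $p_D-\pi_{a'}$ is dead, and the quantity is at least $\delta\nu_{D-1}-CE$.

The right-hand side of (6) still contains $C\varepsilon\delta^{-1}\nu_D$. This term is absorbed, since (6) also gives $\nu_D\le\sum_{i=1}^4\nu_{D-i}+C\delta^{-1}E$. The claim follows.

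Put $\kappa=8/\delta$ and $Q=\max_{j<D}\kappa^j\nu_j$. Multiply (7) by $\kappa^{j-1}/\delta$ and maximize over $1\le j\le D$. We obtain
$$Q\le\big(\tfrac14+C\varepsilon\delta^{-5}\big)Q+C\kappa^{D+1}E .$$
Since $\varepsilon\delta^{-5}=t$, the factor in parentheses is at most $1/2$. The lemma follows from $\nu_0\le Q$. ∎

*Proof of part 2.* Let $\mathcal R$ be the set of good roots in $\Omega_N$. Every other pixel is dead or has a non-root label present. For these pixels, (4) or (6) gives
$$|v(p)|\le\tfrac1{18}\sum_{q\in B(p)}|v(q)|+C\delta^{-1}\rho^*(p).$$
Taking $\ell^2$ norms,
$$\|v\|\le\tfrac12\|v\|+C\delta^{-1}\|A_xv\|+\|v\mathbf 1_{\mathcal R}\|.$$

By Lemmas 3 and 4, each $o\in\mathcal R$ satisfies
$$|v(o)|^2\le C\kappa^{2D_0+2}\sum_{|u|_\infty\le D_0+3}\rho(o+u)^2 .$$
Summing over $o$ gives $\|v\mathbf 1_{\mathcal R}\|\le C(2D_0+7)\kappa^{D_0+1}\|A_xv\|$.

Since $\kappa=8n^6/t_0^3$, we conclude that $\|v\|\le(2n)^{C\min(N,T)}\|A_xv\|$, where $C$ now also depends on $t_0$. This completes the proof of Theorem 3, with $\varepsilon_0=t_0^{16}$. ∎

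## Appendix C: Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* The condition $s_N(W)>0$ is decidable for each $N$, so injectivity is in $\Pi_1^0$. Stability is in $\Sigma_1^0$ by Theorem 1.

The sets of inputs accepted and rejected by $M$ are both $\Sigma^0_1$-complete. By Theorem 3, $W^{(n)}$ is injective exactly when $n$ is not accepted, and stable exactly when $n$ is rejected. Both equivalences hold with margin $\varepsilon_n$. This proves (a).

If $n$ is accepted, the first failing resolution is at least $T(n)$. If $n$ is rejected, then $\sup_N1/s_N\ge2^{T(n)}/C$. A computable bound on either quantity would bound the running time on the corresponding set of inputs, and so decide that set. This proves (b). ∎

*Proof of Theorem 4.* Each of the three behaviors in the table occurs on a nonempty open set. This gives the strict inequalities.

The Gaussian measure of a semialgebraic set is computable from a first-order description with rational coefficients. Indeed, its boundary is a null set, and Tarski's algorithm decides whether a dyadic cube lies in the set or in its complement.

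The set $I$ of injective kernels is the decreasing intersection of the semialgebraic sets $I_R=\{W:s_1(W),\dots,s_R(W)>0\}$. Given $n$ and the digits of $\mathbb P(I)$, we can find $R$ with
$$\mathbb P(I_R)-\mathbb P(I)<\tfrac14\mathbb P(\mathcal B_n).$$
If $M$ accepts $n$, then $\mathcal B_n\cap I=\emptyset$, so $\mathbb P(I_R\cap\mathcal B_n)<\frac14\mathbb P(\mathcal B_n)$. Otherwise $\mathcal B_n\subset I$, so $\mathbb P(I_R\cap\mathcal B_n)=\mathbb P(\mathcal B_n)$. Computing this probability decides whether $M$ accepts $n$, and hence solves the halting problem.

By Theorem 1, with $\sqrt2\,\pi$ replaced by the larger rational constant $5$, the stable kernels form a computable increasing union of semialgebraic sets. The same argument, applied to their complements, decides from the probability of stability whether $M$ rejects $n$. ∎
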